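# On the Role of the Gain Constant in the Convergence of Linear Stochastic Approximation Procedures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the algorithm**

$$h_{k+1}=h_k+\frac ck(b_k-A_kh_k)$$

**in $\mathbb R^d$, where the $A_k$ are symmetric and positive semidefinite and $\|A_k\|=o(k)$. If the arithmetic means of the $A_k$ have a positive-definite limit, then convergence does not depend on the constant $c>0$. We ask what happens when no law of large numbers is assumed and the $A_k$ are only known to lie in a set $\mathcal A$ with no common null vector. There are exactly two cases. If $\mathcal A$ lies in a convex cone generated by finitely many positive semidefinite matrices, then convergence to a given $h$ from every start is equivalent to finitely many explicit scalar conditions, none of which involves $c$. Otherwise, every $F_{\sigma\delta}$ subset of $(0,\infty)$ is the set of successful constants for some data with $A_k\in\mathcal A$, $b_k=A_k\theta_k$, and $\theta_k\to h$. For example, an LMS filter with two weights, unit regressors, and vanishing observation error can converge precisely when $c$ is rational.**

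***Index Terms*—Stochastic approximation, adaptive filtering, gain constant, Mercerian theorems, finite alphabets, polyhedral cones.**

## I. INTRODUCTION

Adaptive filters and recursive regression estimators often take the form

$$h_{k+1}=h_k+\frac ck(b_k-A_kh_k),\tag{1.1}$$

where $b_k\in\mathbb R^d$, $A_k$ is a symmetric, positive semidefinite matrix, and $c>0$ is chosen by the user. Kouritzin [10] treated $c=1$ one sample path at a time. He showed that, if the arithmetic means of the $A_k$ tend to a positive-definite $A$, then $h_k\to h$ exactly when the arithmetic means of the $b_k$ tend to $Ah$. Multiplying all the data by $c$ affects neither his hypothesis nor his criterion. Hence, in his setting, an algorithm that converges for one gain constant converges for all of them. For constant scalar $A_k$, this is essentially Mercer's theorem [13] in summability theory.

In this note we ask whether this indifference to $c$ is due to the law of large numbers for $A_k$, or whether it belongs to the recursion itself. The answer depends on the geometry of the set from which the $A_k$ are drawn. If that set fits inside a polyhedral cone of positive semidefinite matrices and $\|A_k\|=o(k)$, then no averaging assumption is needed, and there is an explicit necessary and sufficient condition for convergence. This covers regressors from any finite alphabet. For every other set with no common null vector, the successful constants can form an arbitrary $F_{\sigma\delta}$ set.

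Related pathwise work (see, e.g., Györfi [5], Walk and Zsidó [21], Tadić [19], and Kouritzin and Sadeghi [9]) assumes that the matrices average to a limit. Wang, Chong, and Kulkarni [22] showed that the noise condition of Kushner and Clark [11] is necessary as well as sufficient, for a fixed regression function. Without persistent excitation, Chen and Guo [3] and Yao and Zhang [23] prove consistency of a normalized gradient algorithm under restrictions on the noise and on the growth of a condition number. Sethares *et al.* [17] show that bounded disturbances can make a poorly excited LMS filter drift. To our knowledge, neither our criterion nor the classification of the sets of successful constants has appeared before.

Several ingredients are known. Products of projections onto finitely many affine subspaces have bounded orbits (Aharoni, Duchet, and Wajnryb [1] and Meshulam [14]; see Bauschke and Tung [2] for a recent extension). For linear subspaces the orbits have finite length (see Vladimirov, Elsner, and Beyn [20] and Güntürk and Thao [4]), and our Lemma A restates this fact. Lemma B is a Lipschitz form of Rockafellar's conformal decomposition [16]. The hypothesis of Lemma D resembles the bounds on scaled projections of Stewart [18], and Lemma E goes back to Motzkin and Wasow [15]. The description of $F_{\sigma\delta}$ sets as convergence sets is due to Hahn [6] and Sierpiński (see [8, Sec. 23]). We prove each of these facts in the form that we use.

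## II. NOTATION AND RESULTS

### A. Notation List

$|x|$ is the Euclidean norm and $\|A\|$ is the associated operator norm.

PSD means symmetric and positive semidefinite, and $A\le B$ means that $B-A$ is PSD.

$P_V$ is the orthogonal projection onto a subspace $V$, and $t^+=\max\{t,0\}$.

$\mathcal C(a)\triangleq\{\sum_{i=1}^pw_ia_ia_i^T: w_i\ge0\}$, where $a=(a_1,\dots,a_p)$ is a list of unit vectors spanning $\mathbb R^d$.

An *edge* of $a$ is a unit vector orthogonal to $d-1$ linearly independent members of $a$. There are finitely many edges.

A set of PSD matrices is *subpolyhedral* if it lies in some $\mathcal C(a)$. By diagonalization, this is the same as lying in a convex cone generated by finitely many PSD matrices.

An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

### B. The Main Results and Discussion

All statements are deterministic, so they apply to random data path by path. Fix PSD matrices $A_k$, vectors $b_k$, and $h\in\mathbb R^d$. Put $z_k\triangleq b_k-A_kh$ and

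$$G\triangleq\{c>0:\text{ every solution of (1.1) tends to }h\}.\tag{2.1}$$

A solution may start at any time and from any vector. This convention removes the effect of an early factor $I-cA_k/k$ that happens to be singular.

Our first result uses a hypothesis that covers both polyhedral cones and the law of large numbers.

*Condition (P):* The positive integers can be split into consecutive finite intervals $I_1,I_2,\dots$ so that $M_l\triangleq\sum_{k\in I_l}A_k/k\to0$ and, for some list $a$, some $K\ge1$, and all large $l$,

$$M_l\in\mathcal C(a)\quad\text{and}\quad\sum_{k\in I_l}\frac{|A_ky|}{k}\le K|M_ly|\quad\text{for all }y\in\mathbb R^d.\tag{2.2}$$

If $A_k\in\mathcal C(a)$ and $\|A_k\|=o(k)$, then (P) holds with one-point intervals and $K=1$.

*Proposition 1:* Suppose (P) holds. For $y\ne0$, consider the conditions

$$\sum_{k=1}^\infty\frac{|A_ky|}{k}=\infty,\tag{2.3}$$

$$\lim_{m\to\infty}\ \sup_{n\ge m}\ \frac{\left|\sum_{k=m}^ny^Tz_k/k\right|}{1+\sum_{k=m}^n|A_ky|/k}=0.\tag{2.4}$$

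Then the following are equivalent:

i) $G$ is not empty;

ii) (2.3) and (2.4) hold for every $y\ne0$;

iii) (2.3) and (2.4) hold for every edge $y$ of $a$;

iv) $G=(0,\infty)$.

The implication i) $\Rightarrow$ ii) needs only $\|A_k\|=o(k)$ in place of (P).

Condition (2.4) is a law of large numbers in which the noise in each direction is normalized by the excitation received in that direction.

Without (P), the set $G$ is still $F_{\sigma\delta}$. Indeed, each iterate is polynomial in $c$ and affine in the starting vector, so $G$ is the set on which countably many sequences of continuous functions tend to zero. Our second result shows that there is no other restriction.

*Proposition 2:* Let $\mathcal A$ be a set of PSD matrices that has no common nonzero null vector and is not subpolyhedral. Let $E\subset(0,\infty)$ be any $F_{\sigma\delta}$ set, let $h\in\mathbb R^d$, and let $\eta_n\to0$. Then there are $A_k\in\mathcal A$ with $\|A_k\|=o(k)$ and vectors $\theta_k\to h$ such that, with $b_k=A_k\theta_k$:

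i) $G=E$, and for positive $c\notin E$ no solution of (1.1) has a limit;

ii) $\frac1n\sum_{k=1}^nA_k\ge\eta_nI$ for all large $n$.

Since $\eta_n$ may decay arbitrarily slowly, the excitation in these examples can be as close to linear growth as we please.

*Corollary:* Let $\mathcal A$ be a set of PSD matrices with no common nonzero null vector. Consider all data with $A_k\in\mathcal A$ and $\|A_k\|=o(k)$. The following are equivalent:

a) $\mathcal A$ is subpolyhedral;

b) $G$ is always either empty or $(0,\infty)$;

c) $1\in G$ whenever (2.3) and (2.4) hold for all $y\neq0$.

*Proof:* Proposition 1 shows that a) implies b) and c). If a) fails, apply Proposition 2 with $E=\{2\}$. The resulting data violate b). They also violate c), by the last sentence of Proposition 1. □

*Remark:* The LMS algorithm (see, e.g., [7], [12]) has $A_k=Y_kY_k^T$ and $b_k=\alpha_{k+1}Y_k$. Let the $Y_k$ range over a bounded set $\mathcal Y$ spanning $\mathbb R^d$. An identity $yy^T=\sum w_ia_ia_i^T$ with $y\neq 0$ forces $a_i$ to be parallel to $y$ whenever $w_i>0$. Therefore, *convergence is independent of $c$ for all such data if and only if $\mathcal Y$ lies in finitely many lines through the origin.* If it does not, then $G$ can be a single point, the positive rationals, or the positive irrationals, even though $\alpha_{k+1}-Y_k^Th\to0$.

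*Remark:* Proposition 1 contains the result of [10]. Suppose $\frac1n\sum_{k\le n}A_k\to A$ with $A$ positive definite, and write $H_{m,n}=\sum_{k=m}^n1/k$. A sequence $\zeta_k$ with arithmetic means $s_k$ satisfies $\zeta_k/k=s_k-s_{k-1}+s_{k-1}/k$. Hence there are positive $\epsilon_m\to0$ with

$$\Big\|\sum_{k=m}^n\frac{A_k}k-H_{m,n}A\Big\|\le\epsilon_m(1+H_{m,n})\quad\text{for all }n\ge m.\tag{2.5}$$

End the interval that begins at $m$ at the first $n$ with $H_{m,n}\ge\sqrt{\epsilon_m}$. Then $M_l\to0$, and the $M_l$ eventually have bounded condition numbers. Lemma E (to follow) and the bound $\sum_{k\in I_l}\|A_k\|/k\le\operatorname{tr}M_l$ give (P).

By (2.5) and the same trace bound, (2.3) holds and the denominator in (2.4) is comparable to $1+H_{m,n}$. Thus (2.4) becomes the criterion for the scalar recursion $x_{k+1}=x_k+(y^Tz_k-x_k)/k$, which computes the arithmetic means of $y^Tz_k$. So $G$ is nonempty exactly when the means of $z_k$ tend to zero. Finally, Proposition 1 with zero noise shows that the difference of any two solutions tends to zero, so one solution tends to $h$ if and only if all do.

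## III. THE PROOF OF PROPOSITION 1

The implications ii) $\Rightarrow$ iii) and iv) $\Rightarrow$ i) are trivial. Note that (P) implies $\|A_k\|=o(k)$.

Assume i), take $c\in G$ and $|y|=1$, and put $v_k=h_k-h$ for some solution. Summing (1.1) gives

$$c\sum_{k=m}^n\frac{y^Tz_k}k=y^T(v_{n+1}-v_m)+c\sum_{k=m}^n\frac{(A_ky)^Tv_k}k.\tag{3.1}$$

Since $v_k\to0$, (2.4) follows. If (2.3) failed, we could choose $m$ with $c\|A_k\|\le k$ for $k\ge m$ and $c\sum_{k\ge m}|A_ky|/k\le1/2$. Let $x_k$ be the difference of two solutions with $x_m=y$. Then $|x_k|\le1$, and hence $y^Tx_k\ge1/2$, for all $k\ge m$. This contradicts $c\in G$ and proves ii).

It remains to show iii) $\Rightarrow$ iv). Both (P) and iii) are preserved when the data are multiplied by $c$, so we take $c=1$. Let $\Psi$ and $L$ be as in Lemma A, and let $r_j$, $\lambda_j$, and $\Lambda$ be as in Lemma B (both to follow). Put $B_k=A_k/k$ and, for large $l$, write

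$$M_l=\sum_iw_{l,i}a_ia_i^T,\qquad\varphi_l(x)\triangleq\sum_iw_{l,i}|a_i^Tx|,\qquad\tau_l\triangleq\sum_iw_{l,i}=\operatorname{tr}M_l,$$

with $w_{l,i}\ge0$. Then

$$\sum_{k\in I_l}\|B_k\|\le\tau_l\to0,\qquad\sum_{k\in I_l}|B_kx|\le K\varphi_l(x),\qquad\varphi_l(x)=\sum_j\lambda_j(x)\varphi_l(r_j).\tag{3.2}$$

We discard finitely many intervals, so that (3.2) holds and $\tau_l\le1/(4KL)$ for all that remain.

*Step 1: One interval.* Apply the factors $I-B_k$, $k\in I_l$, to a vector $x$, in either increasing or decreasing order. Let $x'$ be the result and let $\ell$ be the length of the polygonal path traced. Every vertex is within $\ell$ of $x$, so (3.2) gives

$$\ell\le K\varphi_l(x)+\tau_l\ell,\qquad|x'-(x-M_lx)|\le\tau_l\ell.$$

Together with Lemma A, these yield

$$\ell\le2K\varphi_l(x),\qquad\Psi(x')\le\Psi(x)-\varphi_l(x)+L\tau_l\ell\le\Psi(x)-\tfrac12\varphi_l(x).\tag{3.3}$$

*Step 2: The homogeneous recursion.* Let $x_{k+1}=(I-B_k)x_k$, and let $x^{(l)}$ be the value at the first index of $I_l$. By (3.3), $\sum_l\varphi_l(x^{(l)})<\infty$ and the whole path has finite length. Thus $x_k$ has a limit $x$.

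If $a_i^Tx\ne0$, then $|a_i^Tx^{(l)}|$ is eventually bounded away from zero, so $\sum_lw_{l,i}<\infty$. Consequently $\sum_l\varphi_l(x)<\infty$. On the other hand, (2.3) and (3.2) give $\sum_l\varphi_l(r_j)=\infty$ for each $j$. The last identity in (3.2) now forces every $\lambda_j(x)$ to vanish. Hence $x=0$.

*Step 3: The noise.* Let $m$ be the first index of one of the intervals, and set

$$\delta_m\triangleq\max_j\ \sup_{m\le s\le t}\ \frac{|\sum_{k=s}^tr_j^Tz_k/k|}{1+\sum_{k=s}^t|B_kr_j|}.$$

By (2.4), $\delta_m\to0$. Let $u_m=0$ and $u_{k+1}=(I-B_k)u_k+z_k/k$. We claim that

$$\sup_{n\ge m}|u_{n+1}|\le C\delta_m,\tag{3.4}$$

with $C$ independent of $m$.

Fix $n\ge m$ and a unit vector $y$. Define $y_n=y$ and $y_{k-1}=(I-B_k)y_k$ for $m\le k\le n$. Then $|y_k|\le1$ and, by symmetry of the $B_k$,

$$y^Tu_{n+1}=\sum_{k=m}^n\frac{y_k^Tz_k}k=\sum_j\sum_{k=m}^n\lambda_j(y_k)\frac{r_j^Tz_k}k.\tag{3.5}$$

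For each interval $I_l\subset[m,n]$ preceding the one that contains $n$, let $y^{(l)}$ be the value of $y_k$ at its last index. By (3.3), $\sum_l\varphi_l(y^{(l)})\le2L$. The interval containing $n$ contributes at most $1$ to the length of the path, so

$$\sum_{k=m}^n|y_k-y_{k-1}|\le1+4KL.\tag{3.6}$$

For $k\in I_l$ we have $|y_k-y^{(l)}|\le2K\varphi_l(y^{(l)})$. Therefore, by (3.2),

$$\sum_{k\in I_l}\sum_j\lambda_j(y_k)|B_kr_j|\le K\varphi_l(y^{(l)})+2K\Lambda\tau_l\,\varphi_l(y^{(l)}).$$

We sum over $l$ and allow $\Lambda$ for the interval containing $n$. This gives

$$\sum_{k=m}^n\sum_j\lambda_j(y_k)|B_kr_j|\le\Lambda+2KL(1+\Lambda).\tag{3.7}$$

Now fix $j$ and put $t_k=\lambda_j(y_k)\ge0$. For $\sigma>0$, the set $\{k\in[m,n]:t_k>\sigma\}$ is a union of $\nu(\sigma)$ maximal intervals of integers. Counting their right endpoints, we find

$$\int_0^\infty\nu(\sigma)\,d\sigma=t_n+\sum_{k=m}^{n-1}(t_k-t_{k+1})^+.$$

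Apply the definition of $\delta_m$ to each maximal interval and integrate over $\sigma$. Then

$$\Big|\sum_{k=m}^nt_k\frac{r_j^Tz_k}k\Big|\le\delta_m\Big\{t_n+\sum_{k=m}^{n-1}|t_k-t_{k+1}|+\sum_{k=m}^nt_k|B_kr_j|\Big\}.\tag{3.8}$$

By Lemma B, (3.6), and (3.7), the sum over $j$ of the expressions in braces is bounded in terms of $K$, $L$, and $\Lambda$ alone. In view of (3.5), this proves (3.4).

Finally, for any solution of (1.1) started by time $m$, the sequence $h_k-h-u_k$ solves the homogeneous recursion. Step 2 and (3.4) give $\limsup_k|h_k-h|\le C\delta_m$. We let $m\to\infty$. □

*Lemma A:* There are a seminorm $\Psi$ on $\mathbb R^d$ and a constant $L\ge1$ such that $\Psi(x)\le L|x|$ and

$$\Psi\Big(x-\sum_iw_ia_ia_i^Tx\Big)+\sum_iw_i|a_i^Tx|\le\Psi(x)$$

whenever $w_i\ge0$ and $\sum_iw_i\le1$.

*Proof:* Put $\Pi_i=I-a_ia_i^T$. Let $\Psi(x)$ be the supremum of the lengths of all finite paths $x,\Pi_{i_1}x,\Pi_{i_2}\Pi_{i_1}x,\dots$. If $\Psi$ is finite, then it is a seminorm and $\Psi(\Pi_ix)+|a_i^Tx|\le\Psi(x)$. The stated inequality then follows by convexity. It remains to bound $\Psi$.

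For $S\subset\{1,\dots,p\}$, let $U_S$ be the span of $\{a_i:i\in S\}$. The $\Pi_i$ with $i\in S$ preserve $U_S$ and fix $U_S^\perp$ pointwise. We show by induction on $|S|$ that there are $\rho_S<1$ and $L_S<\infty$ such that:

- a product using exactly the indices in $S$ has norm at most $\rho_S$ on $U_S$;
- a path from $x$ using only indices in $S$ has length at most $L_S|x|$.

The empty set is trivial. For nonempty $S$, the shortest initial part of a product that uses all of $S$ has the form $\Pi_i\Pi$, where $\Pi$ uses exactly $S'=S\setminus\{i\}$. Write a unit vector $x\in U_S$ as $x'+x''$, with $x'\in U_{S'}$ and $x''\perp U_{S'}$. Then $\Pi x=x''+y$, where $y\in U_{S'}$ and $|y|\le\rho_{S'}|x'|$.

On the compact set of all pairs $(x,y)$ obeying these constraints, $|\Pi_i(x''+y)|<1$. Indeed, the value $1$ would force $x'=y=0$ and $a_i^Tx=0$, so that $x\perp U_S$. Maximizing over these pairs and over $i$ gives $\rho_S$.

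For the length bound we may assume $x\in U_S$. Cut the path into successive shortest pieces that use all of $S$, followed by a remainder. The $j$th piece starts at a vector of norm at most $\rho_S^{j-1}|x|$ and, apart from its last step, uses a proper subset of $S$. Thus we may take $L_S=(1+\max_{S'\subsetneq S}L_{S'})/(1-\rho_S)$. □

*Lemma B:* Let $r_1,\dots,r_q$ be all the edges of $a$. There are functions $\lambda_j:\mathbb R^d\to[0,\infty)$ with $\lambda_j(0)=0$, and a constant $\Lambda$, such that for all $y$, $y'$, and $i$,

$$y=\sum_j\lambda_j(y)r_j,\qquad|a_i^Ty|=\sum_j\lambda_j(y)|a_i^Tr_j|,\qquad\sum_j|\lambda_j(y)-\lambda_j(y')|\le\Lambda|y-y'|.$$

*Proof:* Put $y^0=y$ and define successively

$$\lambda_j(y)=\min_{i:\,a_i^Tr_j\ne0}\Big(\frac{a_i^Ty^{j-1}}{a_i^Tr_j}\Big)^+,\qquad y^j=y^{j-1}-\lambda_j(y)r_j.$$

These functions of $y$ are Lipschitz and vanish at zero. Each $a_i^Ty^j$ lies between $0$ and $a_i^Ty^{j-1}$, so

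$$|a_i^Ty|=\sum_j\lambda_j(y)|a_i^Tr_j|+|a_i^Ty^q|.$$

It therefore suffices to show $y^q=0$.

An index $i$ attaining the minimum at step $j$ has $a_i^Tr_j\ne0$ and $(a_i^Tr_j)(a_i^Ty^j)\le0$. The latter inequality persists with $y^q$ in place of $y^j$. Suppose $y^q\ne0$, and consider the polyhedral cone of all $x$ for which each $a_i^Tx$ is either zero or of the same strict sign as $a_i^Ty^q$. It contains $y^q$ and contains no line. Hence it has an extreme ray, which is spanned by some edge $r_j$. For this edge, $a_i^Tr_j\ne0$ implies $(a_i^Tr_j)(a_i^Ty^q)>0$, a contradiction. □

## IV. THE PROOF OF PROPOSITION 2

By translation we may take $h=0$. We alternate rest periods, which drive the iterates toward zero, with pulses whose height is a prescribed function of $c$.

*Step 1: The heights.* Write $E=\bigcap_{j\ge1}\bigcup_{i\ge1}F_{j,i}$, where the $F_{j,i}$ are relatively closed in $(0,\infty)$ and increase with $i$. Choose a continuous $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[1,2]$ and $0$ outside $[1/2,4]$. List the functions

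$$c\mapsto2^{-j}\psi\big(2^n\operatorname{dist}(c,F_{j,i}\cup\{0\})\big),\qquad i,j\ge1,\quad n\in\mathbb Z,$$

in one sequence $f_2,f_3,\dots$. Fix $j$ and $c>0$. If $c\in\bigcup_iF_{j,i}$, then only finitely many functions with this $j$ are nonzero at $c$. Otherwise, infinitely many equal $2^{-j}$ at $c$. Hence

$$E=\{c>0:f_l(c)\to0\}.\tag{4.1}$$

*Step 2: The pulses.* Apply Lemma C (to follow) to $f_l$ on $J_l=[1/l,l]$, with $\epsilon=1/l$. This gives step functions $A(\cdot)$ and $\theta(\cdot)$ on an interval $[0,T_l]$. To place pulse $l$ at index $m$, put $t_k=\sum_{j=m}^{k-1}1/j$, and set $A_k=A(t_k)$ and $\theta_k=\theta(t_k)$ for as long as $t_k<T_l$.

Then (1.1) is Euler's scheme for (4.3). For large $m$, its factors $I-cA_k/k$ are contractions. Its local error is $O(k^{-2})$, except at a bounded number of steps where it is $O(1/m)$. These bounds are uniform in $c\in J_l$. Thus, for all large $m$:

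- $\|A_k\|\le k/l$ throughout the pulse;
- for $c\in J_l$, the largest norm reached during the pulse by the solution with $h_m=0$, including its final value, is within $5/l$ of $f_l(c)$.

*Step 3: Assembly.* Since $\mathcal A$ has no common nonzero null vector, there are $C_1,\dots,C_g\in\mathcal A$ with a positive-definite sum $C$. A rest period consists of complete repetitions of $C_1,\dots,C_g$, with $\theta_k=0$. A repetition starting at $k$ multiplies the iterate by $I-cC/k+O(k^{-2})$. Hence the product over a rest period tends to zero as the period lengthens, uniformly for $c\in J_l$.

Let $n_l$ be the first index after pulse $l-1$, with $n_2=1$. Fill $[n_l,m_l)$ with a rest period and place pulse $l$ at $m_l$. Take $m_l\ge\max\{2n_l,g\}$ so large that:

a) the conclusions of Step 2 hold;

b) for $c\in J_l$, every solution started by time $n_l$ from a vector of norm at most $l$ has $|h_{m_l}|\le1/l$;

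c) $\eta_nI\le e^{-T_l-1}C/(4g)$ for all $n\ge m_l$.

Requirement b) can be met because the solutions concerned are uniformly bounded at time $n_l$. The resulting sequence has $\|A_k\|=o(k)$ and $\theta_k\to0$.

Fix $c$ and a solution. Eventually all factors are contractions. By a) and b), its largest norm during pulse $l$ is within $6/l$ of $f_l(c)$ for all large $l$. Its norm does not increase during late rest periods. Therefore

$$\limsup_k|h_k|=\limsup_lf_l(c),\qquad\liminf_k|h_k|=0.\tag{4.2}$$

Together with (4.1), this proves i).

For ii), note that $n_{l+1}\le m_le^{T_l+1}$. If $m_l\le n<m_{l+1}$, the number of indices in repetitions completed by time $n$ is at least

$$m_l/2+(n-n_{l+1}-g)^+\ge ne^{-T_l-1}/4.$$

Thus $\frac1n\sum_{k\le n}A_k\ge e^{-T_l-1}C/(4g)$, and c) finishes the proof. □

For the lemmas, call a subspace $V$ *slow* for $\mathcal A$ if $e^{-H_n}\to P_V$ for some matrices $H_n=t_nD_n$ with $t_n>0$ and $D_n\in\mathcal A$. In that case, for any fixed $S>0$, the spectral projection of $H_n$ for $[0,S)$ tends to $P_V$. The eigenvalues in $[0,S)$ tend to zero and the others tend to infinity.

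*Lemma C:* Suppose $\mathcal A$ is not subpolyhedral. Let $J\subset(0,\infty)$ be a compact interval, let $f:J\to[0,1]$ be continuous, and let $0<\epsilon<1$. There are $T>0$ and step functions $A:[0,T]\to\mathcal A$ and $\theta:[0,T]\to\mathbb R^d$, with $|\theta|\le\epsilon$, such that the solution of

$$\dot x=cA(t)(\theta(t)-x),\qquad x(0)=0,\tag{4.3}$$

satisfies $\big|\max_{t\le T}|x(t)|-f(c)\big|\le4\epsilon$ for every $c\in J$.

*Proof:* Use the Weierstrass theorem to approximate $f(c)/(1-e^{-c})$ by a polynomial $\sum_{j=0}^{S-1}u_je^{-jc}$ in $e^{-c}$. Let $u=u_j$ on $[j,j+1)$ and $u=0$ on $[S,\infty)$. We can thus arrange that

$$F(c)\triangleq\int_0^\infty ce^{-cs}u(s)\,ds$$

is within $\epsilon$ of $f(c)$ on $J$. Put $U=\max\{1,\sup|u|\}$. Then $|F|\le\min\{2,U\}$ on $J$.

By Lemma D (to follow), there are a slow subspace $V$, a matrix $B\in\mathcal A$, and a vector $v\in V$ with

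$$|QBv|>(U/\epsilon)|PBv|,\qquad\text{where }P=P_V,\quad Q=I-P.$$

Let $B_V=PBP$, with Moore–Penrose inverse $B_V^\dagger$. Since $B$ is PSD, $B_Vy=0$ implies $BPy=0$. This has two consequences: the range of $PB$ lies in that of $B_V$, and $QBv=QBB_V^\dagger\,PBv$. The second gives $\|QBB_V^\dagger\|>U/\epsilon$. Passing to the transpose, we find $\xi\in V^\perp$ with $|\xi|\le\epsilon/U$ such that $w\triangleq-B_V^\dagger B\xi$ is a unit vector. It lies in the range of $B_V$, and the first consequence gives

$$PB(w+\xi)=0.\tag{4.4}$$

We use two kinds of stages. Choose $H_n=t_nD_n$ with $e^{-H_n}\to P$, and let $Q_n$ be the spectral projection of $H_n$ for $[S,\infty)$. A stage of the *first kind* lasts for time $t_n$ and, measuring $t$ from its start, uses

$$A(t)=D_n,\qquad\theta(t)=u\big((t_n-t)D_n\big)Q_n\xi.$$

Here $u$ acts on a symmetric matrix through its eigenvalues. So $\theta$ is a step function with $|\theta|\le U|\xi|\le\epsilon$. Solving the differential equation in an eigenbasis of $D_n$, we see that the forced response has norm at most $\epsilon$ throughout the stage. We also see that the whole stage acts as

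$$x\mapsto e^{-cH_n}x+F(c)Q_n\xi.$$

As $n\to\infty$, this map tends to

$$x\mapsto Px+F(c)\xi,\tag{4.5}$$

uniformly for $c\in J$ and bounded $x$.

Since $w$ is in the range of $B_V$, we may choose $T_0$ so that $|e^{-cT_0B_V}w|\le\epsilon/2$ on $J$. A stage of the *second kind* uses $A=B$ and $\theta=0$ for time $T_0/N$. We run $N+1$ stages of the first kind, separated by $N$ stages of the second kind.

For the moment, replace each stage of the first kind by (4.5), and put $s=cT_0/N$. The state after the $(j+1)$st such stage has the form $y_j+F(c)(w+\xi)$, with $y_j\in V$ and $y_0=-F(c)w$. By (4.4), $Pe^{-sB}(w+\xi)=w+O(N^{-2})$. Hence

$$y_{j+1}=Pe^{-sB}Py_j+O(N^{-2}).$$

The matrices $Pe^{-sB}P$ and $e^{-sB_V}P$ are contractions and differ by $O(N^{-2})$. It follows that $y_j=-F(c)e^{-jsB_V}w+O(1/N)$, uniformly for $j\le N$ and $c\in J$.

We now fix first $N$ and then $n$ so large that the true state after the $(j+1)$st stage of the first kind is within $\epsilon$ of

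$$F(c)(I-e^{-jsB_V})w+F(c)\xi,\qquad0\le j\le N,\quad c\in J.$$

Since $|F(c)\xi|\le\epsilon$, all these states have norm at most $|F(c)|+2\epsilon$, and the last has norm at least $|F(c)|-3\epsilon$. A stage of the second kind does not increase the norm, and during a stage of the first kind the norm exceeds its initial value by at most $\epsilon$. So $\max_t|x(t)|$ is within $3\epsilon$ of $|F(c)|$, and hence within $4\epsilon$ of $f(c)$. □

*Lemma D:* Let $\mathcal A$ be a set of PSD matrices. Suppose there is $L>0$ such that

$$|Bx|\le L|P_VBx|\tag{4.6}$$

for every slow subspace $V$, every $x\in V$, and every $B\in\mathcal A$. Then $\mathcal A$ is subpolyhedral.

*Proof:* We first show that there are finitely many slow subspaces. Let $V\ne W$ be slow, labeled so that some $x\in V$ is not in $W$. Take $H_n=t_nD_n$ with $e^{-H_n}\to P_W$. Then $|H_nx|\to\infty$, while the component of $H_nx$ in the spectral subspace for $[0,1)$ stays bounded. So the unit vectors $e_n=H_nx/|H_nx|$ satisfy $P_We_n\to0$. By (4.6), $|P_Ve_n|\ge1/L$. Hence $\|P_V-P_W\|\ge1/L$, and finiteness follows from compactness.

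Let $\mathcal K_\kappa$ be the set of sums $\sum_VB^V$, taken over the slow subspaces, in which

$$t_VP_{V^\perp}\le B^V\le\kappa t_VP_{V^\perp}\quad\text{for some }t_V\ge0.$$

These sets contain zero and increase with $\kappa\ge1$. Each is subpolyhedral by Lemma E. If $\mathcal A$ were not subpolyhedral, there would be $B_n\in\mathcal A\setminus\mathcal K_n$ for every $n$.

Pass to a subsequence along which the rank of $B_n$ is constant, ordered orthonormal eigenbases converge, and all ratios of nonzero eigenvalues converge in $[0,\infty]$. Divide the nonzero eigenvalues into groups $1,\dots,s$ of comparable size, in increasing order. Let $\sigma_{n,i}$ be the smallest member of group $i$. The zero eigenvalues, if any, form group $0$, and we put $\sigma_{n,0}=0$. Thus $\sigma_{n,i-1}/\sigma_{n,i}\to0$.

The spectral projection $R_{n,i}$ for groups $0,\dots,i$ converges to the projection $P_i$ onto a subspace $V_i$, where $V_0\subsetneq\dots\subsetneq V_s=\mathbb R^d$. For $i<s$, the subspace $V_i$ is slow, as one sees by choosing $t_n$ with $t_n\sigma_{n,i}\to0$ and $t_n\sigma_{n,i+1}\to\infty$. So for $x\in V_i$, (4.6) gives

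$$|B_nx|\le L|R_{n,i}B_nx|+L\|P_i-R_{n,i}\|\,|B_nx|.$$

For large $n$, the last term can be absorbed on the left. Hence there is $\Gamma$ such that, for large $n$,

$$\|B_nP_i\|\le\Gamma\sigma_{n,i},\qquad0\le i\le s,\tag{4.7}$$

the case $i=s$ being immediate. In particular, $B_nP_0=0$.

Put $Q_i=I-P_i$ and $E_i=P_i-P_{i-1}$. Then $B_n=\sum_{i=1}^s\Delta_{n,i}$, where

$$\Delta_{n,i}=Q_{i-1}B_nQ_{i-1}-Q_iB_nQ_i=E_iB_nE_i+E_iB_nQ_i+Q_iB_nE_i.$$

Since $B_n\ge\sigma_{n,i}(I-R_{n,i-1})$, we have $E_iB_nE_i\ge\frac12\sigma_{n,i}E_i$ for large $n$. By (4.7), $\|\Delta_{n,i}\|\le3\Gamma\sigma_{n,i}$ and

$$x^T\Delta_{n,i}x\ge\sigma_{n,i}\big(\tfrac12|E_ix|^2-2\Gamma|E_ix||Q_ix|\big)\ge\sigma_{n,i}\big(\tfrac14|E_ix|^2-4\Gamma^2|Q_ix|^2\big).$$

Let $\gamma=4\Gamma^2+1/4$ and define

$$B_{n,i}=\Delta_{n,i}+\gamma\sigma_{n,i}Q_i-\gamma\sigma_{n,i-1}Q_{i-1}.$$

Because $Q_s=0$ and $\sigma_{n,0}=0$, these matrices still sum to $B_n$. Because $\sigma_{n,i-1}/\sigma_{n,i}\to0$, for large $n$ they satisfy

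$$\tfrac18\sigma_{n,i}Q_{i-1}\le B_{n,i}\le(3\Gamma+\gamma)\sigma_{n,i}Q_{i-1}.$$

Thus $B_n\in\mathcal K_{8(3\Gamma+\gamma)}$ for all large $n$ in the subsequence, a contradiction. □

*Lemma E:* For any subspace $W$ and any $\kappa\ge1$, the symmetric matrices $B$ satisfying $tP_W\le B\le\kappa tP_W$ for some $t\ge0$ form a subpolyhedral set.

*Proof:* Such matrices vanish on $W^\perp$, and we may assume $W\ne\{0\}$. Those with $t=1$ form a compact subset of the open cone of positive-definite operators on $W$. Each is interior to a simplex whose vertices lie in that cone. Finitely many such simplices cover the compact set, and their vertices generate the required cone. □
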